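\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}

\title{Two Maxima Suffice for Robust Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Egosi, Yehudai and Shamir proved that ReLU networks of small width $k$ can memorize $N$ separated points with robustness radius roughly $N^{-2/k}$, and in general no more, so that logarithmic width is necessary and sufficient. We give a short, self-contained proof of both bounds, for every $l_p$ norm and with better constants. Our network approximates nothing: it outputs the label of the nearest projected data point, written as a difference of two maxima of affine functions. This also reduces the depth from $O(Nk\log k)$ to $N+1$. The rest of the proof comes down to two elementary comparisons of volumes.
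\end{abstract}

\section{Introduction}

A neural network \emph{memorizes} a labeled dataset if it returns the correct label at every data point. It does so \emph{robustly} if the answer stays the same on a ball of radius $\sigma$ around each point. Constant width is enough for the first task, however large the dataset \cite{park,vardi}. How much width does the second task require?

Egosi, Yehudai and Shamir \cite{eys} answered this question for $N$ points in $\R^d$ whose classes are at distance $\delta$. For Euclidean balls and $7\le k<d$, they showed that width $k$ always suffices if $\sigma/\delta\lesssim d^{-1/2}N^{-2/(k-6)}$, and may fail if $\sigma/\delta\gtrsim N^{-2/k}$. Their proof draws on ReLU approximation of the squaring function, invariant measures on Grassmannians, a tail bound for random projections, and estimates of the covering density of the sphere.

This paper proves the same theorem by elementary means. The proof consists of three lemmas:
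\begin{itemize}
\item \textbf{An exact network} (Lemma~\ref{lem:net}). To find the label, it is enough to compare distances to the data points, and a difference of two squared distances is affine. This is the main simplification. It removes all approximation and error analysis, and leaves a network that uses two neurons per layer besides a copy of its projected input.
\item \textbf{A projection that separates the centers} (Lemma~\ref{lem:proj}). The probability that a random projection shrinks a vector too much is bounded by stretching a cone until it almost fills a ball.
\item \textbf{A hard dataset made of one net} (Lemma~\ref{lem:hard}). Two scaled copies of a single net of the sphere give the lower bound, and a packing count bounds their size.
\end{itemize}
None of the proofs relies on a result of the cited papers.

\section{Related Works}

\paragraph{Robust memorization.}
Li et al.\ \cite{li} and Yu, Gao and Zhang \cite{yu} constructed robust memorizers whose width is at least of the order of the dimension. The closest work is \cite{eys}, from which we take the statement and the overall plan: a random orthogonal projection in the first layer for the upper bound, and the kernel of the first layer together with two concentric spheres for the lower bound. Kim, Moon and Yun \cite{kim} later bounded the number of parameters throughout the range of $\sigma/\delta$. They also showed that width $(2\sigma/\delta)^2\min\{N-1,d\}$ is necessary. As they point out, this does not cover the lower bound of \cite{eys} at small radii. We know of no earlier proof of the two-sided bound other than the original one.

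\paragraph{Maxima of affine functions.}
It is classical that the nearest-neighbor rule can be evaluated by affine comparisons, and Murphy \cite{murphy} used this to design threshold networks. Our formula \eqref{eq:F} is, up to the placement of the labels and the scale, the interpolant of Siahkamari et al.\ \cite[Proposition~3]{siah}, who use it to fit values at the data points. What we add is that, at a large enough scale, it is exactly constant on the balls around them. To evaluate it we use Hanin's method \cite{hanin} of keeping a running maximum in one neuron.

\paragraph{Volume arguments.}
The probability estimate in Lemma~\ref{lem:proj} is known. It follows from a lemma of Dasgupta and Gupta \cite[Lemma~2.2]{dg}, which is quoted in \cite{eys}. Our derivation is a geometric counterpart of their moment calculation, in the spirit of the bound on spherical caps in \cite{ball}. Bounding the size of a net by volume is standard.

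\section{Preliminaries}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $[t]_+=\max\{t,0\}$, and $1/\infty=0$. For $p\in(0,\infty]$ put
\[
c_p^+(n)=n^{[1/2-1/p]_+},\qquad c_p^-(n)=n^{-[1/p-1/2]_+}.
\]
The exponent $p$ enters the proofs only through the usual comparison of $l_p$ (quasi-)norms,
\begin{equation}\label{eq:norms}
c_p^-(n)\|v\|_p\le\|v\|\le c_p^+(n)\|v\|_p\qquad(v\in\R^n).
\end{equation}

\paragraph{Neural Networks.}
A network of \emph{depth} $L$ is a function $f=T_L\circ[\cdot]_+\circ\dots\circ[\cdot]_+\circ T_1$ from $\R^d$ to $\R$, with affine maps $T_l$ and with $[\cdot]_+$ acting on each coordinate. Its \emph{width} is the largest dimension of its $L-1$ hidden layers. The width can always be increased by adding zero neurons.

\paragraph{Data Assumptions and Robustness.}
A \emph{dataset} consists of $N$ pairs $(x_i,y_i)\in\R^d\times\{1,\dots,C\}$. It is \emph{$\delta$-separated} if $\min_{y_i\ne y_j}\|x_i-x_j\|=\delta$. A function $f$ \emph{$(\sigma,p)$-robustly memorizes} it if $f(x)=y_i$ whenever $\|x-x_i\|_p\le\sigma$. These conventions agree with \cite{eys}.

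\section{Main Results}

Fix integers $N,d,C\ge2$, reals $\sigma,\delta>0$, and $p\in(0,\infty]$. All proofs are given in Appendices~\ref{app:main} and~\ref{app:maps}.

\subsection{Robust Memorization With Large Width}

Two neurons beyond the dimension are enough whenever the Euclidean balls that enclose the $l_p$ balls of different classes are disjoint.

\begin{theorem}\label{thm:large}
If $\frac\sigma\delta<\frac1{2c_p^+(d)}$, then every $\delta$-separated dataset is $(\sigma,p)$-robustly memorized by a network of width $d+2$ and depth $N+1$.
\end{theorem}

This contains Theorems~4.2 and~4.3 of \cite{eys}. There the width for general $p$ is $d+6$, and the depth bound grows without limit as $\sigma/\delta$ approaches the threshold.

\subsection{Robust Memorization With Small Width}

The next two theorems are the main result of \cite{eys}, in a slightly stronger form.

\begin{theorem}\label{thm:upper}
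Let $1\le m\le d$ be an integer with
\[
\frac\sigma\delta\le\frac1{2c_p^+(d)}\sqrt{\frac m{ed}}\;N^{-2/m}.
\]
Then every $\delta$-separated dataset is $(\sigma,p)$-robustly memorized by a network of width $m+2$ and depth $N+1$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $1\le k\le d-1$ be an integer with
\[
\frac\sigma\delta\ge\frac{800}{c_p^-(k+1)}\,N^{-2/k}.
\]
Then some $\delta$-separated dataset of $N$ points in two classes is not $(\sigma,p)$-robustly memorized by any network of width at most $k$, whatever its depth.
\end{theorem}

\begin{corollary}\label{cor:log}
Let $p\in[2,\infty]$ and $R=\delta/\big(2\sqrt{ed}\,c_p^+(d)\sigma\big)$. If $R>1$, then width $2+\lceil2\ln N/\ln R\rceil$ suffices to $(\sigma,p)$-robustly memorize every $\delta$-separated dataset. Any width $k<d$ that suffices satisfies $k>2\ln N/\ln(800\delta/\sigma)$.
\end{corollary}

\begin{remark}[The original statements]
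Theorem~4.4 of \cite{eys} gives width $k$ and depth $O(Nk\log k)$ when $7\le k\le d+5$ and
\[
\frac\sigma\delta\le\frac{N^{-2/(k-6)}}{8\sqrt{ed}\;c_p^+(d)},
\]
and their Remark~4.7 allows an extra factor $\sqrt{k-6}$ on the right. Both follow from Theorem~\ref{thm:upper} with $m=k-6$. Their Theorem~4.5 reaches the conclusion of Theorem~\ref{thm:lower} when $\sigma/\delta>2416N^{-2/k}/c_p^-(d)$. This implies our hypothesis, since $c_p^-(d)\le c_p^-(k+1)$.
\end{remark}

\subsection{Proof Intuition}

Let $z_1,\dots,z_N$ be the data points after the first layer. The construction in \cite{eys} tests whether the input $z$ lies in the ball around each $z_j$. A ball is curved, so the test has to be approximated. We ask instead which $z_j$ is nearest. That is the index with the largest score
\begin{equation}\label{eq:h}
h_j(z)=\lambda\big(\|z\|^2-\|z-z_j\|^2\big)=\lambda\big(2\langle z,z_j\rangle-\|z_j\|^2\big),
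\end{equation}
where $\lambda>0$, and these scores are affine in $z$. If $\lambda$ is large, adding $y_j$ to each score does not change the winning class on any of the balls. It only raises the maximum by the winning label, which is therefore
\begin{equation}\label{eq:F}
F(z)=\max_j\big(h_j(z)+y_j\big)-\max_jh_j(z).
\end{equation}
A network can scan the data, one point per layer, with one neuron for each maximum.

Thus memorization is possible as soon as a projection keeps the balls of different classes apart. Conversely, if the first layer merges two points from such balls, later layers cannot tell them apart. Both theorems are now questions about linear maps.

\section{Preserving Linear Maps}

\subsection{Conditions for Keeping the Classes Apart}

An orthogonal projection does not enlarge balls, so for the upper bound we only need to control their centers.

\begin{lemma}\label{lem:proj}
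Let $1\le m\le d$ and $\theta=\sqrt{m/(ed)}\,N^{-2/m}$. For any $x_1,\dots,x_N\in\R^d$ there is an $m\times d$ matrix $P$ with orthonormal rows such that $\|Px_i-Px_j\|>\theta\|x_i-x_j\|$ whenever $x_i\ne x_j$.
\end{lemma}

A linear map from $\R^{k+1}$ to $\R^k$ collapses all lines in some direction. For the lower bound we need a dataset on which every direction is harmful.

\begin{lemma}\label{lem:hard}
Let $k\ge1$ and $800N^{-2/k}\le r/\delta<1/2$. There is a $\delta$-separated dataset of $N$ points in $\R^{k+1}$, with labels $1$ and $2$, that has the following property. For every unit vector $u$, some line parallel to $u$ contains a data point labeled $2$ and passes at distance at most $r$ from a data point labeled $1$.
\end{lemma}

The two classes are an $\epsilon$-net $V$ of the unit sphere and its copy $\epsilon V$. A line in direction $u$ through a suitable point of $V$ meets the small sphere, and there it is within $\epsilon^2$ of $\epsilon V$. Since $\epsilon$ can be of order $N^{-1/k}$, this explains the radius $N^{-2/k}$.

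\subsection{Comparison to the Robust Johnson--Lindenstrauss Lemma}

In \cite{eys}, for $\sigma<\delta/2$, a linear map $T:\R^d\to\R^k$ is called \emph{preserving} if $\|Ta-Ta'\|\ge\|a-a'\|$ for all $a,a'$ in Euclidean $\sigma$-balls around differently labeled points. Their Theorem~5.2 states, for $k<d$, that such a map always exists if $\sigma/\delta<C_1\sqrt{k/d}\,N^{-2/k}$, and may not exist if $\sigma/\delta>C_2N^{-2/k}$.

We do not use this theorem, but the two lemmas yield it with $C_1=1/(2\sqrt e)$ and $C_2=800$. For the first part, take $P$ from Lemma~\ref{lem:proj} with $m=k$. On each of the finitely many pairs of balls, $\|Pa-Pa'\|\ge\|Px_i-Px_j\|-2\sigma>0$ while $\|a-a'\|$ is bounded, so a large multiple of $P$ is preserving. For the second part, apply Lemma~\ref{lem:hard} with $r=\sigma$ and $u\in\R^{k+1}\cap\ker T$.

\section{Conclusion}

The trade-off between width and robustness follows from an exact formula for the nearest-neighbor label and two volume estimates. The proof leaves open the factor $\sqrt{k/d}$ between the two conditions on linear maps, as does \cite{eys}. Formula \eqref{eq:h} is also specific to Euclidean separation. It would be interesting to find an equally direct construction for the large-width results under $l_q$ separation in the appendix of \cite{eys}, which we have not treated.

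\begin{thebibliography}{99}
\bibitem{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, MSRI Publications 31, 1997.
\bibitem{dg} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures \& Algorithms} 22(1):60--65, 2003.
\bibitem{eys} A.~Egosi, G.~Yehudai and O.~Shamir. Logarithmic width suffices for robust memorization. \emph{COLT}, PMLR 291:1638--1690, 2025. Statement numbers refer to arXiv:2502.11162.
\bibitem{hanin} B.~Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. arXiv:1708.02691, 2017.
\bibitem{kim} Y.~Kim, C.~Moon and C.~Yun. The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. \emph{NeurIPS}, 2025. arXiv:2510.24643.
\bibitem{li} B.~Li, J.~Jin, H.~Zhong, J.~E.~Hopcroft and L.~Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. \emph{NeurIPS}, 2022. arXiv:2205.13863.
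\bibitem{murphy} O.~J.~Murphy. Nearest neighbor pattern classification perceptrons. \emph{Proceedings of the IEEE} 78(10), 1990.
\bibitem{park} S.~Park, J.~Lee, C.~Yun and J.~Shin. Provable memorization via deep neural networks using sub-linear parameters. \emph{COLT}, 2021.
\bibitem{siah} A.~Siahkamari, A.~Gangrade, B.~Kulis and V.~Saligrama. Piecewise linear regression via a difference of convex functions. \emph{ICML}, 2020. arXiv:2007.02422.
\bibitem{vardi} G.~Vardi, G.~Yehudai and O.~Shamir. On the optimal memorization power of ReLU neural networks. \emph{ICLR}, 2022.
\bibitem{yu} L.~Yu, X.-S.~Gao and L.~Zhang. Optimal robust memorization with ReLU neural networks. \emph{ICLR}, 2024.
\end{thebibliography}

\appendix

\section{Proofs of the Main Results}\label{app:main}

\subsection{The Network}

\begin{lemma}\label{lem:net}
Let $r>0$, and let $P$ be an $m\times d$ matrix with orthonormal rows. If a dataset satisfies
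\[
\tau:=\min_{y_i\ne y_j}\|Px_i-Px_j\|>2r,
\]
then it is $(r,2)$-robustly memorized by a network of width $m+2$ and depth $N+1$.
\end{lemma}

\begin{proof}
Only inputs $x$ within distance $r$ of a data point matter. They form a bounded set, so we can fix $b\in\R^m$ such that $z=Px+b$ has nonnegative coordinates for all of them. Put $z_j=Px_j+b$, and define $h_j$ and $F$ by \eqref{eq:h} and \eqref{eq:F} with $\lambda=C/(\tau(\tau-2r))$.

\emph{$F$ returns the label.} Suppose $\|x-x_i\|\le r$, so that $\|z-z_i\|\le r$. If $y_j\ne y_i$, then $\|z-z_j\|\ge\tau-r$, and hence
\[
h_i(z)-h_j(z)\ge\lambda\big((\tau-r)^2-r^2\big)=C>|y_j-y_i|.
\]
Such an index $j$ attains neither maximum in \eqref{eq:F}. Both maxima may thus be restricted to the indices with label $y_i$, which gives $F(z)=y_i$.

\emph{A network computes $F$.} Write $g_j=h_j+y_j$, and for $1\le n\le N$ let
\[
s_n=\max_{j\le n}g_j(z)-g_n(z),\qquad t_n=\max_{j\le n}h_j(z)-h_n(z).
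\]
The $n$th hidden layer will be $(z,s_n,t_n)\in\R^{m+2}$. The first is $[(Px+b,0,0)]_+$. Each later one is the ReLU of an affine function of the one before, because
\[
z=[z]_+,\qquad s_{n+1}=[s_n+g_n(z)-g_{n+1}(z)]_+,\qquad t_{n+1}=[t_n+h_n(z)-h_{n+1}(z)]_+.
\]
The output layer returns $s_N-t_N+y_N=F(z)$.
\end{proof}

\subsection{Robust Memorization With Large and Small Width}

\begin{proof}[Proof of Theorems~\ref{thm:large} and~\ref{thm:upper}]
Let $r=c_p^+(d)\sigma$. By \eqref{eq:norms}, $(r,2)$-robust memorization implies $(\sigma,p)$-robust memorization. For Theorem~\ref{thm:large}, apply Lemma~\ref{lem:net} with $P$ the identity, so that $\tau=\delta>2r$. For Theorem~\ref{thm:upper}, apply it with $P$ from Lemma~\ref{lem:proj}, so that $\tau>\theta\delta\ge2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Regard $\R^{k+1}$ as a coordinate subspace of $\R^d$, and let $r=c_p^-(k+1)\sigma$. By \eqref{eq:norms}, $\|v\|\le r$ implies $\|v\|_p\le\sigma$ on this subspace. If $r\ge\delta/2$, any $\delta$-separated two-class dataset in $\R^{k+1}$ will do, since the midpoint of a closest differently labeled pair would need both labels.

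Otherwise take the dataset of Lemma~\ref{lem:hard}, and let $f$ have width at most $k$. The first weight matrix of $f$ has at most $k$ rows, so its kernel contains a unit vector $u\in\R^{k+1}$. Then $f$ is constant on every line parallel to $u$. On the line given by the lemma, a robust memorizer must take both values $1$ and $2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
For $R>1$, the integer $m=\lceil2\ln N/\ln R\rceil$ satisfies $N^{-2/m}\ge1/R$. Use Theorem~\ref{thm:upper} if $m\le d$, and Theorem~\ref{thm:large} if $m>d$. If a width $k<d$ suffices, then Theorem~\ref{thm:lower} forces $N^{2/k}<800\delta/\sigma$, since $c_p^-=1$ for $p\ge2$. Taking logarithms gives the second claim.
\end{proof}

\section{Proofs for Preserving Linear Maps}\label{app:maps}

\subsection{Proof of Lemma~\ref{lem:proj}}

Write $x=(x',x'')\in\R^m\times\R^{d-m}$. Let $B$ be the unit ball of $\R^d$, and let
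\[
K=\{x\in B:\|x'\|\le\theta\|x\|\}.
\]
Put $\alpha=\sqrt e\,N^{2/m}$, so that $\alpha^2\theta^2=m/d$. The map $(x',x'')\mapsto(\alpha x',x'')$ has determinant $\alpha^m=e^{m/2}N^2$. It sends $K$ into $\sqrt{1+m/d}\,B$, since $\alpha^2\|x'\|^2+\|x''\|^2\le m/d+1$ on $K$. Therefore
\[
e^{m/2}N^2\vol K\le(1+m/d)^{d/2}\vol B\le e^{m/2}\vol B,
\]
that is, $\vol K/\vol B\le N^{-2}$.

Let $P$ consist of the first $m$ rows of a uniformly random orthogonal matrix $U$. For fixed $v\ne0$, the direction of $Uv$ is uniformly distributed, as is that of a uniform point of $B$. The condition $\|x'\|\le\theta\|x\|$ depends only on the direction of $x$, so
\[
\Pr\big(\|Pv\|\le\theta\|v\|\big)=\vol K/\vol B\le N^{-2}.
\]
A union bound over the at most $\binom N2<N^2$ nonzero differences $x_i-x_j$ with $i<j$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}

Let $\epsilon=20N^{-1/k}$. The hypothesis reads $2\epsilon^2\le r/\delta<1/2$, so $\epsilon<1/2$. By rescaling we may assume that $\delta=1-\epsilon$, and then $r\ge\epsilon^2$.

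Consider a subset $V$ of the unit sphere $S\subset\R^{k+1}$ whose points are more than $\epsilon$ apart. The balls of radius $\epsilon/2$ around them are disjoint and lie in the shell with radii $1\pm\epsilon/2$. Comparing volumes gives
\[
|V|\le\Big(\frac2\epsilon+1\Big)^{k+1}-\Big(\frac2\epsilon-1\Big)^{k+1}
\le2(k+1)\Big(\frac2\epsilon+1\Big)^k
\le2\Big(\frac5\epsilon\Big)^k=\frac{2N}{4^k}\le\frac N2,
\]
where we used the mean value theorem, and then $k+1\le2^k$ and $\epsilon<1/2$. Take $V$ maximal, so that every point of $S$ is at distance at most $\epsilon$ from $V$.

Give label $1$ to the points of $\epsilon V$, and label $2$ to the points of $V$ and to $N-2|V|$ further points of $S$. The classes lie on concentric spheres, and the pairs $\epsilon v,v$ realize the distance $1-\epsilon$ between these spheres. So the dataset is $\delta$-separated.

Given $u\in S$, choose $v\in V$ with $\|v-u\|\le\epsilon$. The line $v+\R u$ contains the data point $v$, which has label $2$ and norm $1$. It also contains $v-u$, which has norm at most $\epsilon$. Hence it meets the sphere $\epsilon S$, and every point of that sphere is at distance at most $\epsilon^2\le r$ from a point of $\epsilon V$. \qed

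\end{document}
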